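\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{\LARGE\bf A Tree Covering Approach to Aggregative Optimization with a Fixed Number of Byzantine Agents and Polylogarithmic Link Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study convex aggregative optimization over a known synchronous network of $N$ agents, up to $f$ of which behave arbitrarily. Byzantine agreement is possible exactly when $N\ge 3f+1$ and the network is $(2f+1)$-connected. We prove that on every such network the honest agents can agree on a sum of range-bounded inputs, in which each attacker can alter only its own term, while sending $2^{O(f^2)}\log^{2f+2}N$ scalars per link. The protocol is deterministic and needs no cryptography, trusted agent or degree bound. In contrast, any protocol with linear messages must deliver $(N-1)/2$ scalars to every agent, even for $f=1$. For fixed $f$ and fixed aggregate dimension, problems with compact local sets and jointly convex costs that are Lipschitz in the aggregate can then be solved to the optimal error order $f/N$ with polylogarithmic traffic on each link. The main tool is a new theorem on covering vertex-connected graphs by few trees. We bound communication, not rounds or local computation.
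\end{abstract}

\section{Introduction}

In many multi-agent problems, such as electric vehicle charging and the sharing of market capacity, the agents influence each other only through an aggregate of their decisions. Partial sums can be formed inside the network, so no agent has to learn the decisions of all the others. Huang and Hu \cite{HH} used this structure to obtain an exact Douglas-Rachford algorithm in which the storage of an agent is proportional to its degree. One of their motives was that tracking-based methods depend on a conserved quantity, which noise or an attacker can destroy. Their iteration needs no such quantity and therefore recovers from transient corruption. It does not withstand an agent that keeps misbehaving: its estimates are correct because local equations add up to a global identity, and one agent that violates its own equation can shift every estimate arbitrarily. This raises the question of whether scalability can survive persistent attacks.

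The networks on which $f$ Byzantine agents can be tolerated have long been known: one needs $N\ge3f+1$ and vertex connectivity $2f+1$ \cite{PSL,Dolev}. At this connectivity one can route every input over disjoint paths. Against attackers that send the same value to all neighbors, one can also run a linear iteration until the inputs can be reconstructed \cite{SH}. Both methods deliver order $N$ numbers to an agent. Local filtering rules \cite{LeBlanc,SG,Gaucher} use short messages, but they require stronger conditions on the graph and do not return the true sum. Neighborhood monitoring \cite{YI} needs local redundancy that connectivity alone does not provide. Other resilient optimization methods use a complete graph \cite{SV} or a trusted coordinator linked to every agent \cite{Turan}. The closest communication guarantee that we know is that of \cite{CPS}, which detects tampering with polylogarithmic congestion by means of cryptography and a trusted base station. Finally, $2f+1$ disjoint connected dominating sets would permit a vote among independently computed sums, but the connectivity needed to guarantee them grows with $N$ \cite{CGK,CGGHK}.

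In this paper we show that, for each fixed $f$, resilient aggregation is scalable on every network on which it is possible at all. The network is static, synchronous and known to the agents. Our contributions are the following:
a) we prove that the vertices of a $(2f+1)$-connected graph can be split into groups, served by polylogarithmically many rooted trees, so that every group has a tree avoiding any given $f$ non-root vertices (Theorem~\ref{thm:cover}); this is false at connectivity $2f$;
b) we use these trees to compute resilient sums with $2^{O(f^2)}\log^{2f+2}N$ scalars per link (Theorem~\ref{thm:sum}), which to our knowledge is the first deterministic, non-cryptographic bound that is sublinear in $N$ on all such networks;
c) we solve jointly convex aggregative problems, with compact local sets and costs Lipschitz in the aggregate, to error $O(\varepsilon+f/N)$ using $O(l^2\log(1/\varepsilon))$ such sums, where $l$ is the dimension of the aggregate (Theorem~\ref{thm:opt});
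d) we show that neither the network conditions nor the order $f/N$ can be improved, and that linear messages cannot give sublinear traffic on bounded-degree networks (Proposition~\ref{prop:limits}).

\textit{Basic Notations:}
Graphs are finite, simple and undirected. A separator is a vertex set whose deletion disconnects the graph. A graph is $K$-connected if it has more than $K$ vertices and no separator of size less than $K$. We write $\cG-X$ for the graph left after deleting the vertices in $X$. A tree \emph{dominates} a vertex if it contains that vertex or one of its neighbors. We set $L\coloneqq\lceil\log_2N\rceil$ and $[a]_+\coloneqq\max\{a,0\}$, entrywise for vectors. The symbol $C_f$ denotes a constant of size $2^{O(f^2)}$ that depends only on $f$ and may change between occurrences.

\section{Problem Formulation and Preliminaries}

\subsection{Aggregative Optimization with Byzantine Agents}

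Each agent $i\in\cN=\{1,\dots,N\}$ has a private set $\cX_i\subseteq\R^{n_i}$, matrix $A_i\in\R^{l\times n_i}$ and cost $J_i$. With $\sigma(x)\coloneqq\frac1N\sum_iA_ix_i$, the agents wish to solve
\begin{equation}\label{eq:problem}
\begin{cases}
\underset{x_i\in\cX_i,\ i\in\cN}{\text{minimize}} & J(x)\coloneqq\frac1N\sum_{i}J_i(x_i,\sigma(x))\\
\text{subject to} & \sigma(x)\le c.
\end{cases}
\end{equation}
Up to scaling and the substitution $s_i=N\sigma-A_ix_i$, this is the problem of \cite{HH}. We add bounds that limit the legitimate influence of one agent.

\begin{assumption}{(Costs and Feasible Sets)}\label{asp:cost}
Each $\cX_i$ is compact and convex, and $A_i\cX_i\subseteq[-1,1]^l$. Each $J_i:\cX_i\times\R^l\to\R$ is continuous, jointly convex, and $\beta$-Lipschitz in its second argument for $\norm{\cdot}_1$. Problem \eqref{eq:problem} is feasible, and $c$ and $\beta$ are public.
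\end{assumption}

\begin{assumption}{(Attack Model)}\label{asp:attack}
Communication is synchronous and uses the edges of a fixed graph $\cG$ on $\cN$. The graph and an integer $f\ge1$ are public, and a receiver knows on which edge a message arrives. An unknown set $\cB$ of at most $f$ agents is \emph{faulty}; the others are \emph{honest}. Faulty agents know all data, may collude, and may send arbitrary and different messages to their neighbors.
\end{assumption}

\begin{assumption}{(Connectivity)}\label{asp:conn}
The graph $\cG$ is $(2f+1)$-connected and $N\ge3f+1$.
\end{assumption}

Honest agents ignore unscheduled messages and replace missing or malformed ones by a default value. The \emph{traffic} of a protocol is the largest number of scalars that an honest agent sends over one edge during a whole execution, under any attack.

Suppose that each agent holds a number $u_i$ in a public compact interval $U_i$, called its range. A protocol computes a \emph{resilient sum} if all honest agents output the same number $s$, and
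\begin{equation}\label{eq:valid}
s\in\sum_{i\notin\cB}u_i+\sum_{b\in\cB}U_b .
\end{equation}
We call a number satisfying \eqref{eq:valid} \emph{valid}. Thus an attack achieves nothing beyond what the faulty agents could achieve by misreporting their own inputs. If $\cB=\varnothing$, the sum is exact.

\subsection{Disjoint Paths and Agreement}

By Menger's theorem, any two agents are joined by $2f+1$ internally disjoint paths. If all honest agents know the sender and the receiver, and these two are honest, a majority vote over fixed paths delivers a scalar correctly with traffic one. We call this a \emph{reliable transmission}. We also use two published results.

\begin{fact}[\cite{PSL}]\label{fact:psl}
Let $3f+1$ agents, at most $f$ of them faulty, have pairwise reliable channels and hold one value each. With $2^{O(f\log(f+1))}$ messages, the honest ones can deterministically agree on a list of $3f+1$ values in which the entry of every honest agent is its own value.
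\end{fact}

\begin{fact}[\cite{ChK,CK}]\label{fact:spider}
Let $W$ be a set of at least two vertices in a $K$-connected graph. One can choose, for each $t\in W$, $K$ paths from $t$ to $W\setminus\{t\}$ whose interiors are pairwise disjoint and avoid $W$, so that every edge lies on at most two of the $K|W|$ paths. Paths from the same $t$ may have the same endpoint.
\end{fact}

Fact~\ref{fact:spider} is the path form of the spider decomposition theorem. That theorem gives edge-disjoint subdivided stars, sharing no vertex outside $W$, such that each $t\in W$ is a foot of $K$ of them. Each foot is joined to the head of its star if the head is in $W$, and to the cyclically next foot otherwise.

\section{Distributed Algorithm Using Tree Coverings}

\subsection{Tree Covering of the Network}

Consider summation along a tree. A faulty leaf is harmless, because its parent can check the range of its number. A faulty relay can change the total at will. We therefore want a short list of trees, one of which has no faulty relay.

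A standard way to avoid unknown faults is to delete a random set \cite{WY}. If each vertex is deleted with probability $q$, then $f$ given vertices are all deleted with probability $q^f$. However, when the connectivity is constant, the remaining graph may fall into many pieces. The first lemma bounds their number.

\begin{lemma}\label{le:comp}
Let $H$ be a $K$-connected graph on $n$ vertices, $K\ge1$. Let $R$ contain each vertex independently with probability $q\in(0,\frac12]$, and let $\nu(R)$ be the number of components of $H-R$. Then
\[
\Ex[\nu(R)-1]_+\le n(4q)^{K/2}.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{pf:comp}.
\end{proof}

The proof uses a differential inequality, as is classical for edge failures \cite{LP}. Connectivity under vertex sampling was studied in \cite{CGK,CGGHK} for $K$ at least logarithmic in $n$. Here $K$ is constant and the exact exponent matters: for $K=2f+1$, the quantity $q^{K/2}$ is of smaller order than $q^f$. We can thus restore some deleted vertices to reconnect the pieces without losing much of the avoidance probability. The next lemma does so in $L$ stages, and gives up on a small fraction of the vertices.

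\begin{lemma}\label{le:tree}
Let $\cG$ be $(2f+1)$-connected with $f\ge1$. Let $r\in\cN$, let $\cF$ be a nonempty family of $f$-element subsets of $\cN\setminus\{r\}$, and let $q\in(0,\frac12]$. There is a random tree $T\subseteq\cG$ containing $r$ such that:
\begin{enumerate}
\item[(i)] the expected fraction of members of $\cF$ disjoint from $T$ is at least $q^f-12fL(4q)^{f+1/2}$;
\item[(ii)] each vertex fails to be dominated by $T$ with probability at most $((L+1)q)^{2f+1}$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{pf:tree}.
\end{proof}

An \emph{$f$-covering} of $(\cG,r)$ is a partition of the vertices other than $r$ into groups, together with a list of trees in $\cG$ for each group $Y$, such that:
\begin{itemize}
\item every tree in the list contains $r$ and dominates all of $Y$;
\item every set of at most $f$ vertices other than $r$ is disjoint from some tree in the list.
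\end{itemize}
Its \emph{size} is the total length of the lists. A connected graph has a $0$-covering consisting of one spanning tree.

\begin{theorem}\label{thm:cover}
Let $f\ge1$. For every $(2f+1)$-connected graph $\cG$ on $N$ vertices and every vertex $r$, there is an $f$-covering of $(\cG,r)$ of size at most
\[
8f\,(48f4^f)^{2f}\,L^{2f+2}.
\]
\end{theorem}
\begin{proof}
Take $q\coloneqq(48f4^fL)^{-2}$. The bound in Lemma~\ref{le:tree}(i) equals $q^f/2$. The bound in (ii) is at most
\[
q^f(2L)^{2f+1}(192fL)^{-2f-2}\le q^f/(192fL).
\]
Fix a nonempty set $W\subseteq\cN\setminus\{r\}$. For a tree $T$, let $\alpha$ be the fraction of $\cF$ that it avoids and $\delta$ the fraction of $W$ that it does not dominate. Then $\Ex[\alpha-4fL\delta]\ge q^f/4$, so some tree satisfies
\begin{equation}\label{eq:greedy}
\alpha\ge q^f/4+4fL\delta .
\end{equation}
Start with $\cF$ equal to all $f$-element subsets of $\cN\setminus\{r\}$. Choose a tree satisfying \eqref{eq:greedy}, remove from $\cF$ the sets that it avoids, and repeat until $\cF$ is empty. Each step multiplies $|\cF|$ by $1-\alpha\le e^{-\alpha}$. Hence the values of $\alpha$ sum to at most $1+f\ln N\le2fL$.

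By \eqref{eq:greedy}, there are at most $8fLq^{-f}$ steps, and the values of $\delta$ sum to at most $1/2$. So at least half of $W$ is dominated by all the chosen trees. Make these vertices a group and repeat with the rest of $W$. Starting from $W=\cN\setminus\{r\}$, this produces at most $L$ groups.
\end{proof}

The connectivity in Theorem~\ref{thm:cover} is sharp. Arrange $m\ge4$ cliques of size $f$ in a ring and join consecutive cliques completely. This graph is $2f$-connected. A tree meets an arc of cliques, and it can dominate vertices in only two cliques outside that arc. A group that meets $k$ cliques not containing $r$ must avoid each of them, so it needs $k/2$ trees. Every $f$-covering therefore has size at least $(m-1)/2$.

\subsection{Resilient Summation}

One tree of each group is free of faulty relays, but the root does not know which. To resolve disagreements between trees, the root must be able to give instructions. The next lemma provides this, following the use of Fact~\ref{fact:spider} in network design \cite{ChK,CK}.

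\begin{lemma}\label{le:bcast}
Under Assumptions~\ref{asp:attack} and \ref{asp:conn}, a designated agent can broadcast a scalar with traffic $C_fL$. If that agent is honest, every honest agent obtains the scalar correctly.
\end{lemma}
\begin{proof}
See Appendix~\ref{pf:bcast}.
\end{proof}

For a group $Y$ and one of its trees $T$, let $T^+$ be obtained by attaching each agent of $Y\setminus T$ as a leaf to a neighbor in $T$. Root $T^+$ at $r$. In a \emph{tree sum}, each agent $i\ne r$ of $T^+$ sends its parent the sum of the numbers from its children, plus $u_i$ if $i\in Y$. A number received from an attached leaf $i$ is first projected onto $U_i$. The \emph{total} is the sum of the numbers from the children of $r$.

\begin{lemma}\label{le:dispute}
Suppose Assumptions~\ref{asp:attack} and \ref{asp:conn} hold, $r$ is honest, and two tree sums for the same group have different totals. With traffic $C_fL^2$, the root can find and announce an edge $\{a,b\}$ of one of the two extended trees such that $a$ or $b$ is faulty.
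\end{lemma}
\begin{proof}
See Appendix~\ref{pf:dispute}.
\end{proof}

Removing such a pair lowers the connectivity by at most two and the number of faulty agents by at least one, so Theorem~\ref{thm:cover} applies again. This is the player elimination idea of \cite{HMP}, and it leads to Subroutine~\ref{alg:gather}. Coverings are selected by a fixed public rule, and the root broadcasts each of its decisions. Broadcasts and reliable transmissions always use the original graph $\cG$.

\begin{algorithm}
\SetAlgorithmName{Subroutine}{subroutine}{List of Subroutines}
\caption{Gathering at a Root $r$}\label{alg:gather}
\textbf{Initialize:} $Z\coloneqq\varnothing$, $f'\coloneqq f$\;
\While{no value has been returned}{
Run all tree sums of an $f'$-covering of $(\cG-Z,r)$\;
\eIf{the totals agree within every group}{
Each $i\in Z$ transmits $u_i$ reliably to $r$, which projects it onto $U_i$\;
\textbf{Return} the sum of $u_r$, these numbers, and one total per group\;
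}{
Find $\{a,b\}$ by Lemma~\ref{le:dispute}\;
$Z\coloneqq Z\cup(\{a,b\}\setminus\{r\})$, $f'\coloneqq f'-1$\;
}
}
\end{algorithm}

\begin{theorem}\label{thm:sum}
Under Assumptions~\ref{asp:attack} and \ref{asp:conn}, a deterministic protocol computes a resilient sum with traffic at most $C_fL^{2f+2}$. If the inputs and the endpoints of the ranges are integers of magnitude at most $2^w$, each transmitted scalar needs only $C_f(w+L)$ bits.
\end{theorem}
\begin{proof}
First run Subroutine~\ref{alg:gather} with an honest root. By Lemma~\ref{le:dispute}, the graph $\cG-Z$ stays $(2f'+1)$-connected and contains at most $f'$ faulty agents. When $f'=0$ there is a single tree, so there are at most $f+1$ passes. In the last pass, each group has a tree $T$ disjoint from $\cB$. In its tree sum, each honest member of the group contributes $u_i$. Each faulty member $b$ is an attached leaf and contributes a point of $U_b$. Hence the returned number is valid.

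By Theorem~\ref{thm:cover} and Lemmas~\ref{le:bcast} and \ref{le:dispute}, the traffic is at most $C_fL^{2f+2}$. Give every step a fixed time slot. An honest agent follows the instructions that it decodes, and ignores them if they do not form a legal sequence. The traffic bound then also holds when the root is faulty.

Now fix a committee of $3f+1$ agents and run the subroutine once with each member as root. Using Fact~\ref{fact:psl} over reliable transmissions, the honest members agree on a list of results. Its $(f+1)$th smallest entry lies between two honest entries. It is therefore valid, because the set in \eqref{eq:valid} is an interval. Each member broadcasts this entry, and every agent outputs the majority value.

For integer data, perform the tree sums and the proof of Lemma~\ref{le:dispute} modulo $2^{w+1}N+1$, with representatives in $[-2^wN,2^wN]$. That proof uses only addition, subtraction and equality tests, and a tree without faulty relays never wraps around. Instructions are indices of agents, groups and trees, or such residues. This gives the bit bound.
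\end{proof}

\subsection{Distributed Optimization Algorithm}

Let $J^*$ be the optimal value of \eqref{eq:problem}, formed with the true data of all agents. For a public $\Lambda>0$, we measure error by
\[
\mathcal{E}(x)\coloneqq J(x)-J^*+\Lambda\norm{[\sigma(x)-c]_+}_1 .
\]
If the coupling constraint has a Lagrange multiplier $\lambda^*$ and $\Lambda\ge\norm{\lambda^*}_\infty+1$, then $\mathcal{E}(x)$ bounds both the excess cost and the constraint violation.

Put $\rho\coloneqq\beta+\Lambda$ and define
\begin{align*}
\Omega&\coloneqq\{\sigma\mid-2\cdot\mathbf 1\le\sigma\le\min\{c,\mathbf 1\}\}\times[-\rho,\rho]^l,\\
V_i(\sigma,p)&\coloneqq\min_{x_i\in\cX_i}\big\{J_i(x_i,\sigma)+p^TA_ix_i\big\}.
\end{align*}
The box $\Omega$ has nonempty interior, since feasibility gives $c\ge-\mathbf1$. The function $V_i(\cdot,p)$ is convex, with subgradients in $[-\beta,\beta]^l$. Algorithm~\ref{alg:opt} is the classical center-of-gravity method on $\Omega$, with decisions recovered from an accuracy certificate in the sense of \cite{NOR}. All honest agents obtain the same sums, so with a fixed tie-breaking rule they compute the same points $z_t$ and weights $\theta_t$.

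\begin{algorithm}
\caption{Resilient Aggregative Optimization}\label{alg:opt}
\textbf{Initialize:} $\Omega_1\coloneqq\Omega$, $k\coloneqq\lceil5l\ln(1/\varepsilon)\rceil$\;
\For{$t=1,\dots,k$}{
Let $z_t=(\sigma_t,p_t)$ be the centroid of $\Omega_t$\;
Agent $i$ finds $x_{i,t}$ attaining $V_i(z_t)$ and $g_{i,t}\in\partial_\sigma V_i(z_t)$\;
Compute entrywise resilient sums of $g_{i,t}$ and $A_ix_{i,t}$, with ranges $[-\beta,\beta]$ and $[-1,1]$, and divide by $N$ to get $\hat g_t$ and $\hat a_t$\;
$\hat G_t\coloneqq(\hat g_t-p_t,\ \sigma_t-\hat a_t)$; leave the loop if $\hat G_t=0$\;
$\Omega_{t+1}\coloneqq\{z\in\Omega_t\mid\langle\hat G_t,z_t-z\rangle\ge0\}$\;
}
Choose convex weights $\theta_t$ minimizing $\max_{z\in\Omega}\sum_t\theta_t\langle\hat G_t,z_t-z\rangle$\;
\textbf{Return:} $\bar x_i\coloneqq\sum_t\theta_tx_{i,t}$.
\end{algorithm}

\begin{theorem}\label{thm:opt}
Suppose Assumptions~\ref{asp:cost}--\ref{asp:conn} hold and $\varepsilon\in(0,1)$. Algorithm~\ref{alg:opt} has traffic at most $C_fl^2\lceil\ln(1/\varepsilon)\rceil L^{2f+2}$. Under every attack, the honest outputs $\bar x_i\in\cX_i$ can be completed by points $\bar x_b\in\cX_b$, $b\in\cB$, so that
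\[
\mathcal{E}(\bar x)\le12\,l(\beta+\Lambda)\Big(\varepsilon+\frac{|\cB|}{N}\Big).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{pf:opt}.
\end{proof}

If the faulty agents choose other points of their sets, each entry of $\sigma$ moves by at most $2|\cB|/N$. With $\varepsilon=1/N$, the whole computation has traffic $C_fl^2L^{2f+3}$ and error $O(l\rho f/N)$. Without faulty agents, the error bound tends to zero with $\varepsilon$.

\section{Limits of Resilient Aggregation}

Call a protocol \emph{linear} if its schedule is fixed and every scalar sent by an honest agent is a fixed linear function of its input and of the scalars it has received. The output rule may be arbitrary. This class includes the iterations of \cite{SH}, whatever decoder is applied to them.

\begin{proposition}\label{prop:limits}
Suppose Assumption~\ref{asp:attack} holds and $N\ge3$.
\begin{enumerate}
\item[(i)] If resilient sums can be computed for all choices of ranges, then Assumption~\ref{asp:conn} holds.
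\item[(ii)] If $N\ge2f$ and $\Lambda\ge2$, no deterministic algorithm guarantees $\mathcal{E}(\bar x)<f/N$ in the sense of Theorem~\ref{thm:opt}, even for $l=1$.
\item[(iii)] In a linear protocol for resilient sums with all ranges $[-1,1]$, every agent receives at least $(N-1)/2$ scalars.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) Give one agent the range $[0,1]$ and all others the range $\{0\}$. A resilient sum is then a Byzantine broadcast with agreement, and the impossibility results of \cite{PSL,Dolev} apply.

(ii) Let $c=0$, $A_i=1$ and $|\cB|=f$. Honest agents have $\cX_i=[-1,1]$ and $J_i=-x_i$. Faulty agents have $\cX_b=\{\tau\}$ and $J_b=0$, where $\tau=\pm1$, and they always act as if $\tau=1$. Then $h\coloneqq\frac1N\sum_{i\notin\cB}\bar x_i$ does not depend on $\tau$. Since $J^*=\tau f/N$, we have $\mathcal{E}(\bar x)\ge|h+\tau f/N|$. This is at least $f/N$ for one value of $\tau$.

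(iii) Suppose agent $r$ receives $m<(N-1)/2$ scalars, and let $u_r=0$. When everyone applies the linear rules, it observes $Mu$, where $M\in\R^{m\times(N-1)}$. Exactness without faults forces every $v\in\ker M$ to have zero sum.

The orthogonal projector $P$ onto $\ker M$ has trace above $(N-1)/2$, so $P_{bb}>1/2$ for some $b$. The vector $v=Pe_b$ satisfies $\sum_{i\ne b}v_i^2=P_{bb}-P_{bb}^2<v_b^2$. Rescale it so that $v_b>1\ge|v_i|$ for all $i\ne b$. Consider two executions. In the first, $b$ is faulty and applies the rules to the input $v_b$, while all other inputs are zero. In the second, nobody is faulty and the input is $v_be_b-v$. Agent $r$ sees the same numbers in both. Its output must lie in $[-1,1]$ in the first and equal $v_b>1$ in the second, a contradiction.
\end{proof}

\section{Conclusions and Future Directions}

For a fixed number of Byzantine agents, every known synchronous network that supports agreement also supports resilient summation with polylogarithmic traffic per link. Under Assumption~\ref{asp:cost}, the same holds for aggregative optimization of fixed aggregate dimension at the best possible error order. The result is asymptotic: the constants are large, the exponent of the logarithm grows with $f$, and we have not bounded the cost of finding the coverings. The trees may also be much deeper than the diameter, so low traffic does not imply few rounds. It remains open whether traffic polynomial in both $f$ and $\log N$ is possible at connectivity $2f+1$, and whether the number of scalars must depend on $N$ at all.

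\appendices

\section{Proof of Lemma~\ref{le:comp}}\label{pf:comp}

Let $\phi(R)\coloneqq[\nu(R)-1]_+$ and $g(q)\coloneqq\Ex\phi(R)$. Differentiating the product measure gives
\[
qg'(q)=\Ex\sum_{v\in R}\big(\phi(R)-\phi(R\setminus\{v\})\big).
\]
For $v\in R$, let $d(v)$ be the number of components of $H-R$ adjacent to $v$. The summand equals $d(v)-1$ if $d(v)\ge1$, and is at least $-1$ if $d(v)=0$. The event that $v\in R$ and $d(v)=0$ has probability $q^{\deg v+1}\le q^{K+1}$. With $I\coloneqq\sum_{v\in R:\,d(v)\ge2}d(v)$, we obtain
\begin{equation}\label{eq:russo}
qg'(q)\ge\tfrac12\Ex I-nq^{K+1}.
\end{equation}

Suppose $\nu(R)\ge2$. For a component $C$, let $\hat C$ consist of $C$ and the vertices of $R$ that are adjacent to $C$ and to no other component. The sets $\hat C$ are pairwise disjoint. The outside neighbors of $\hat C$ lie in $R$ and separate $\hat C$ from the other components, so there are at least $K$ of them. Hence there are at least $K\phi(R)$ pairs $(C,w)$ with $w$ an outside neighbor of $\hat C$. These pairs are of three types.

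\emph{Type 1: $w$ is adjacent to $C$.} Since $w\notin\hat C$, we have $d(w)\ge2$. There are exactly $I$ such pairs.

\emph{Type 2: $w$ is not adjacent to $C$, and $d(w)\ge1$.} Choose a neighbor $v\in\hat C\setminus C$ of $w$, and set $R'\coloneqq R\setminus\{v\}$ and $C'\coloneqq C\cup\{v\}$. Then $C'$ is a component of $H-R'$, the other components are unchanged, and $(C',w)$ is of type 1 for $R'$. Moreover, $v$ is the only neighbor of $w$ in $C'$, so $(R',C',w)$ determines $(R,C,w)$. The probability of the outcome $R$ is $q/(1-q)$ times that of $R'$. The expected number of type 2 pairs is thus at most $\frac{q}{1-q}\Ex I$.

\emph{Type 3: $d(w)=0$.} Such a vertex belongs to at most $\deg w$ pairs. Since $dq^d$ is nonincreasing in the integer $d\ge1$, the expected number of these pairs is at most $nKq^{K+1}$.

Adding the three counts gives $Kg\le\Ex I/(1-q)+nKq^{K+1}$. Together with \eqref{eq:russo}, this yields
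\[
qg'\ge\tfrac K2(1-q)g-\big(\tfrac K2+1\big)nq^{K+1}.
\]
So $\psi(q)\coloneqq(e^q/q)^{K/2}g(q)$ satisfies $\psi'(q)\ge-(\frac K2+1)ne^{K/4}q^{K/2}$ on $(0,\frac12]$. Integrating from $q$ to $\frac12$ and using $g(\frac12)\le n/2$, we get
\[
\psi(q)\le\tfrac n2e^{K/4}\big(2^{K/2}+2^{-K/2}\big)\le n(2\sqrt e)^{K/2}.
\]
Since $2\sqrt e<4$, the lemma follows.\hfill$\square$

\section{Proof of Lemma~\ref{le:tree}}\label{pf:tree}

Put $K\coloneqq2f+1$. Let the weight $\omega(v)$ be the fraction of members of $\cF$ that contain $v$, so that $\sum_v\omega(v)=f$. List $r$ first and the other vertices by nonincreasing weight. For $0\le j\le L$, let $S_j$ consist of the first $\min\{2^j,N\}$ vertices, and let $D_j\coloneqq S_j\setminus S_{j-1}$ for $j\ge1$. Then
\begin{equation}\label{eq:weight}
\omega(v)\le f/2^{j-1}\quad\text{for all }v\in D_j .
\end{equation}
Let $H_j$ be the graph on $S_j$ in which two vertices are adjacent if $\cG$ joins them by a path with no interior vertex in $S_j$. For $X\subseteq S_j$, two vertices of $S_j\setminus X$ are connected in $\cG-X$ if and only if they are connected in $H_j-X$. Hence $H_j$ is complete or $K$-connected.

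\emph{Construction.} Let $R$ contain each vertex other than $r$ independently with probability $q$. We build sets $\varnothing=X_0\subseteq\dots\subseteq X_L$, with $X_j\setminus X_{j-1}\subseteq R\cap D_j$, that have the following property:

\smallskip
$(\ast)_j$ Any two vertices of $S_j\setminus R$ that are connected in $\cG-X_{j-1}$ are connected in $\cG-X_j$.
\smallskip

Start stage $j$ with $X\coloneqq X_{j-1}\cup(R\cap D_j)$. While $(\ast)_j$ fails for $X$, take a shortest path in $H_j-X_{j-1}$ among those joining two vertices of $S_j\setminus R$ in different components of $H_j-X$. Remove its vertices from $X$. When no such path remains, set $X_j\coloneqq X$. After stage $L$, let $T$ be a spanning tree of the component of $r$ in $\cG-X_L$.

\emph{Proof of (i).} Let $P_j\coloneqq(R\cap D_j)\setminus X_j$ be the set of vertices restored in stage $j$. It is empty if $H_j$ is complete, so suppose that $H_j$ is $K$-connected. Let $\nu_j$ be the number of components of $H_j-R$. Let $\mu_j$ be the number of vertices of $S_j$ that lie in $R$ together with all their $H_j$-neighbors.

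Each chosen path merges two connectivity classes of $S_j\setminus R$, so at most $[\nu_j-1]_+$ paths are chosen. Any vertex of $S_j\setminus R$ lies in a different component of $H_j-X$ from at least one end of the chosen path. By minimality, the interior of the path therefore lies in $R$. For the same reason, no interior vertex other than the first and the last has an $H_j$-neighbor outside $R$. Thus
\[
|P_j|\le2[\nu_j-1]_++\mu_j .
\]
Our law of $R$ is the product law conditioned on $r\notin R$, and this conditioning at most doubles expectations. By Lemma~\ref{le:comp},
\[
\Ex|P_j|\le2\cdot2^j\big(2(4q)^{K/2}+q^{K+1}\big)\le6\cdot2^j(4q)^{K/2}.
\]
By \eqref{eq:weight}, the expected weight of $\bigcup_jP_j$ is at most $12fL(4q)^{K/2}$. This also bounds the expected fraction of $\cF$ that meets $\bigcup_jP_j$. The expected fraction of $\cF$ contained in $R$ is $q^f$. A set that is contained in $R$ and misses $\bigcup_jP_j$ lies in $X_L$, and so is disjoint from $T$. This proves (i).

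\emph{Proof of (ii).} For $v\in D_j$, let $\Pi(v)\subseteq S_{j-1}$ be the set of neighbors of the component of $\cG-S_{j-1}$ that contains $v$. This set does not depend on $R$. Either it is a separator, so that $|\Pi(v)|\ge K$, or it equals $S_{j-1}$ and contains $r$. If $v\notin R$ and $u\in\Pi(v)\setminus R$, then $u$ and $v$ are connected in $\cG-X_{j-1}$. By $(\ast)_j,\dots,(\ast)_L$, they are connected in $\cG-X_L$.

Given a vertex $i$, scan its at least $K$ neighbors in a fixed order until a vertex $v\notin R$ is found. If $v\ne r$, scan $\Pi(v)$ in the same way, and continue until $r$ is reached. If this search succeeds, then $i$ has a neighbor in $T$.

The vertices found outside $R$ lie in strictly decreasing layers, so at most $L$ of them differ from $r$. The search can fail only after it has seen $K$ distinct members of $R$. Each newly inspected vertex other than $r$ belongs to $R$ with probability $q$, independently of the past. Failure thus requires $K$ members of $R$ among the first $L+K$ such inspections. This has probability at most $\binom{L+K}{K}q^K\le((L+1)q)^K$.\hfill$\square$

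\section{Proof of Lemma~\ref{le:bcast}}\label{pf:bcast}

Put $K\coloneqq2f+1$ and $\kappa\coloneqq(2K+1)^K$. Let $W\subseteq\cN$ satisfy $|W|\ge2\kappa$, and set $W_0\coloneqq W$. For $a=0,\dots,K-1$, apply Fact~\ref{fact:spider} to $W_a$, and draw an arc from each $t\in W_a$ to the endpoints of its paths. Out-degrees are at most $K$, so the underlying graph is $2K$-degenerate. It therefore has an independent set $W_{a+1}$ of size at least $|W_a|/(2K+1)$. In particular, $|W_K|\ge|W|/\kappa$.

Fix $t\in W_K$, and let $\Gamma_t$ be the union of its $K^2$ paths. Those from step $a$ end in $W_a\setminus W_{a+1}$. Any set of fewer than $K$ vertices other than $t$ misses one of these $K$ disjoint sets. It also misses the interior of one of the $K$ paths from the corresponding step. By Menger's theorem, $\Gamma_t$ contains $K$ paths from $t$ to $W\setminus W_K$ that share only $t$.

Suppose the honest members of $W\setminus W_K$ know the scalar. They send it along these paths, and each $t\in W_K$ takes the majority. At most $f$ of the $2f+1$ paths of an honest $t$ contain a faulty agent, so $t$ learns the scalar. Each edge lies in at most $2K$ of the graphs $\Gamma_t$, so this step has traffic at most $2K$.

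Starting from $W=\cN$, replace $W$ by $W\setminus W_K$ until $|W|<2\kappa$. This takes at most $\kappa\ln N+1$ steps. The source informs each remaining agent by a reliable transmission, and the steps are then executed in reverse order. All routes are fixed in advance, so the traffic is at most $C_fL$ under any attack.\hfill$\square$

\section{Proof of Lemma~\ref{le:dispute}}\label{pf:dispute}

We use two binary searches, in the spirit of refereed computation \cite{CRR}. Let $Y$ be the group. A \emph{record} for $Y'\subseteq Y$ on $T^+$ assigns a number to each edge, known to the honest endpoints of that edge, with the following property. For each honest $j\ne r$, the number on its parent edge is the sum of the numbers on its child edges, plus $u_j$ if $j\in Y'$. The total of a record is the sum over the child edges of $r$.

A tree sum gives a record for $Y$: use the number sent or accepted by an honest endpoint, and zero on edges with no honest endpoint. Summing only the inputs of $Y'$ along the same $T^+$, without projection, gives a record for $Y'$. If $Y''\subseteq Y'$, the difference of records for $Y'$ and $Y''$ is a record for $Y'\setminus Y''$.

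\emph{Finding one input.} Suppose the two trees have records for $Y'$ with different totals and $|Y'|>1$. Sum the inputs of the first half of $Y'$ on both trees, and obtain records for the second half by subtraction. The totals differ for at least one half, and the root announces such a half. After at most $L$ steps, $Y'$ is a singleton $\{i\}$.

Agent $i$ now transmits its input reliably to $r$, which receives some number $\hat u$. One of the two records has total different from $\hat u$. The root announces that tree and $\hat u$. Call an edge of the tree \emph{correct} if its number is $\hat u$ when it lies on the path from $i$ to $r$, and zero otherwise. Some child edge of $r$ is incorrect. If all child edges of an honest $j\ne r$ are correct, then its parent edge is correct. This includes the case $j=i$, because then $\hat u=u_i$.

\emph{Finding one edge.} To query an agent, the root announces its index. By a reliable transmission, that agent either names a child whose edge is incorrect or answers ``none''. An illegal answer counts as ``none''.

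The root maintains a pair $(a,b)$ such that $a$ has named its child $b$, starting with $a=r$. Delete from the subtree rooted at $b$ all agents that have answered ``none''. Let $Q$ be the remaining component containing $b$, with $Q=\varnothing$ if $b$ is deleted. While $Q\ne\varnothing$, query a vertex $j\in Q$ whose removal leaves components of size at most $|Q|/2$; every tree has one. If $j$ names a child $b'$, replace $(a,b)$ by $(j,b')$. Whatever the answer, the new $Q$ is empty or is a component of the old $Q-\{j\}$.

After at most $L+1$ queries, $Q$ is empty. Then $a$ has declared the edge $\{a,b\}$ incorrect, while $b$ has declared all its child edges correct. They cannot both be honest. The procedure uses $O(L)$ summations, broadcasts and reliable transmissions, so its traffic is at most $C_fL^2$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:opt}}\label{pf:opt}

There are at most $2lk$ resilient sums, so Theorem~\ref{thm:sum} gives the traffic bound. By \eqref{eq:valid}, $\hat g_t\in[-\beta,\beta]^l$ and $\hat a_t\in[-1,1]^l$. Hence $|\langle\hat G_t,z-z'\rangle|\le M\coloneqq12l\rho$ for all $z,z'\in\Omega$. We claim that
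\begin{equation}\label{eq:cert}
\max_{z\in\Omega}\min_t\langle\hat G_t,z_t-z\rangle\le\varepsilon M .
\end{equation}
This is clear if some $\hat G_t$ is zero. Otherwise, if $z$ violates \eqref{eq:cert}, then $z+\varepsilon(\Omega-z)\subseteq\Omega_{k+1}$. A halfspace through the centroid of a convex body keeps at most a fraction $1-1/e$ of its volume \cite{Grunbaum}. So $\varepsilon^{2l}\le(1-1/e)^k$, which contradicts the choice of $k$. By the minimax theorem, the chosen weights satisfy $\sum_t\theta_t\langle\hat G_t,z_t-z\rangle\le\varepsilon M$ on $\Omega$.

For $b\in\cB$, define $x_{b,t}$, $g_{b,t}$ and $\bar x_b$ by applying the honest rules to the true data of $b$, with the same $z_t$ and $\theta_t$. Let $g_t$ and $a_t$ be the exact averages of $g_{i,t}$ and $A_ix_{i,t}$ over all agents, and let $G_t\coloneqq(g_t-p_t,\sigma_t-a_t)$. By \eqref{eq:valid}, $\norm{g_t-\hat g_t}_\infty\le2\beta|\cB|/N$ and $\norm{a_t-\hat a_t}_\infty\le2|\cB|/N$. Therefore, for all $z\in\Omega$,
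\begin{equation}\label{eq:true}
\sum_t\theta_t\langle G_t,z_t-z\rangle\le\eta\coloneqq M\Big(\varepsilon+\frac{|\cB|}{N}\Big).
\end{equation}

Let $x^*$ solve \eqref{eq:problem}, and put $\sigma^*\coloneqq\sigma(x^*)$ and $\tilde J_t\coloneqq\frac1N\sum_iJ_i(x_{i,t},\sigma_t)$. The subgradient inequality gives
\begin{align*}
g_t^T(\sigma_t-\sigma^*)&\ge\tfrac1N{\textstyle\sum_i}\big(V_i(\sigma_t,p_t)-V_i(\sigma^*,p_t)\big)\\
&\ge\tilde J_t+p_t^Ta_t-J^*-p_t^T\sigma^* .
\end{align*}
For $z=(\sigma^*,p)\in\Omega$, it follows that
\[
\langle G_t,z_t-z\rangle\ge\tilde J_t-J^*+p^T(a_t-\sigma_t).
\]
Set $\bar\sigma\coloneqq\sum_t\theta_t\sigma_t$. Averaging this inequality, using joint convexity and \eqref{eq:true}, and maximizing over $p$, we obtain
\[
\tfrac1N{\textstyle\sum_i}J_i(\bar x_i,\bar\sigma)-J^*+\rho\norm{\sigma(\bar x)-\bar\sigma}_1\le\eta .
\]
The Lipschitz property turns this into $J(\bar x)-J^*+\Lambda\norm{\sigma(\bar x)-\bar\sigma}_1\le\eta$. Since $\bar\sigma\le c$, we conclude that $\mathcal{E}(\bar x)\le\eta$.\hfill$\square$

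\end{document}
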